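# Choice titration can turn exponential discounting into Mazur's hyperbola, and a staged procedure removes the bias

Claude

*Autonomous unpublished manuscript*

## Abstract

The adjusting delay procedure is a principal source of evidence that animals discount delayed rewards hyperbolically. We determine what it measures when the subject has a long memory. For every such subject who averages past rewards without favoring older ones, the long-run distribution of the adjusting delay is the same truncated geometric distribution. With small steps and a high ceiling on the delay, the procedure reports a Laplace transform of the true discount function. Thus an exponential discounter produces exactly Mazur's hyperbola, and no long-memory subject produces an exponential curve. We then construct a staged procedure that recovers the true equivalence point for all averaging subjects, whatever the length of their memory. It uses no knowledge of the utility function, choice function or memory, and its asymptotic variance equals the information bound for a subject who remembers only the last reward.

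## Introduction

A pigeon offered a small meal now or a larger meal later will wait only so long. If each second of waiting removes a fixed fraction of a meal's value, then value falls exponentially with the delay $\tau$. Experiments instead favor the hyperbola $1/(1+k\tau)$, and the difference matters because only the hyperbola predicts that preferences reverse as rewards draw near. The classic demonstration (Mazur, 1987) used the adjusting delay procedure. The delay to the larger reward is lengthened when the subject chooses it and shortened when the subject rejects it, and its average is reported as the *indifference point*.

Steele-Feldman and Anderson (2013) showed that this average can differ from the delay at which the two rewards have equal utility. Their theorems concern subjects who remember only the last reward. For such subjects the procedure is a birth-death chain, like the up-and-down designs of statistics (Oron, 2008), and the bias disappears as the steps shrink. Their simulations showed larger biases with longer memories. They raised two questions: whether the bias can lead to the wrong family of utility functions, and what correction or new procedure would remove it. Long memories are a real possibility, since Cardinal, Daw, Robbins and Everitt (2002) found no clear evidence that rats in this task were sensitive to the adjusting delay.

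In this paper we answer both questions. We first show that the procedure converts exponential discounting into exactly hyperbolic discounting whenever the subject's memory is long. Averages of exponentials are known to produce hyperbolas; Sozou (1998) obtained one by assuming an exponentially distributed hazard rate. Here no distribution is assumed, because the procedure itself generates it. The resulting bias survives as the steps shrink, unlike the biases in recent analyses of two-timescale algorithms (Lamouri, Baudry, & Gast, 2026; Madhusudanarao & Singh, 2026).

For a single recursive learning rule, limits of this kind can be studied with a differential equation (Benveniste, Métivier, & Priouret, 1990; Benaïm, Ledoux, & Raimond, 2002). An experimenter does not know the rule, however. We allow the subject's memory weights to change with experience, so no such equation is available, and we use an argument based on record times instead.

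We then give a procedure that is valid for short and long memories alike. Standard root-finding methods assume that each response depends only on the current stimulus (Robbins & Monro, 1951; Sacks, 1958; Yu, Banerjee, & Ritov, 2025). Related work on pricing and recommendation treats memories of a specified form (Agarwal & Brown, 2023; Agrawal & Tang, 2024). We show that an unknown memory of any length costs nothing asymptotically.

The next section defines the learning models. We then analyze Mazur's procedure and compare the results with experiments. Finally, we introduce the staged procedure. Proofs are in the Appendix.

## Reinforcement Learning Models

### Modeling Framework

Following Steele-Feldman and Anderson (2013), we describe a subject by a utility function, estimators and a choice function. The subject chooses repeatedly between a standard option and an adjusting option.

*Utility functions*

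The utility function (UF) gives the utility $U(\tau)$ of the adjusting reward at delay $\tau$. It is continuous and strictly decreasing, with $U(0)=1$ and $U(\tau)\to0$ as $\tau\to\infty$. The standard reward has utility $v\in(0,1)$. The *equivalence point* $\tilde\tau$ solves $U(\tilde\tau)=v$.

*Estimators*

Let $u_1,u_2,\dots$ be the utilities obtained from one option. The first $n_0\ge0$ of these are *prior samples*, arbitrary numbers in $[0,1]$ that represent experience before the experiment. We call the subject an *averaging learner* if, for each option, the estimate after $n$ samples is

$$\hat u(n)=\sum_{i=1}^n a_{n,i}u_i,\qquad 0\le a_{n,1}\le\dots\le a_{n,n},\qquad\sum_{i=1}^n a_{n,i}=1. \qquad (1)$$

The weights may be random and may depend on the whole history. The only restriction is that an older sample never outweighs a newer one. It follows that

$$a_{n,i}\le\frac1{n-i+1},\qquad a_{n,1}+\dots+a_{n,i}\le\frac in. \qquad (2)$$

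A learner has *learning rate at most* $m$ if there is a nonrandom $n_1$ such that the adjusting option's estimate satisfies $|\hat u(n+1)-\hat u(n)|\le m$ for all $n\ge n_1$. It has a *long memory* if this holds for every $m>0$.

The exponentially weighted moving average (EWMA), $\hat u\leftarrow\hat u+m(u-\hat u)$, is an averaging learner with learning rate at most $m$. To see this, divide the weight of its initial value equally among $\lceil1/m\rceil$ prior samples. The case $m=1$ is the last sample estimator (LSE).

Any nonincreasing forgetting curve $w$ also defines an averaging learner, through $a_{n,i}\propto w(n-i)$. One new sample moves its estimate by at most $w(0)/(w(0)+\dots+w(n))$, so it has a long memory if $\sum_jw(j)=\infty$. Examples are the sample mean and power-law forgetting $w(j)=(1+j)^{-d}$ with $0<d\le1$ (cf. Anderson & Schooler, 1991).

*Choice functions*

Given the past, a subject with adjusting estimate $y$ and standard estimate $z$ chooses the adjusting option with probability $C(y,z)\in(0,1)$. We assume that the choice function (CF) is twice continuously differentiable for $y,z>0$, that $\partial C/\partial y>0$, and that $C(y,z)=1-C(z,y)$. The Boltzmann and generalized matching CFs,

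$$C(y,z)=\frac1{1+e^{(z-y)/\gamma}}\qquad\text{and}\qquad C(y,z)=\frac1{1+(z/y)^{1/\gamma}},$$

satisfy these conditions for all $\gamma>0$.

## Analyzing Titration Experiments

### Mazur's Titration Procedure

The delay moves on a ladder $d_0<d_1<\dots<d_H$, and $I_t$ denotes its rung in block $t$. Each block has $f\ge1$ forced trials on each option, followed by two choice trials (Mazur, 1984). If the adjusting option is chosen $c_t\in\{0,1,2\}$ times, then $I_{t+1}=I_t+c_t-1$, except that a step off the ladder is cancelled. Arithmetic adjustments have $d_i=i\delta$. The indifference point is

$$\bar\tau=\lim_{T\to\infty}\frac1T\sum_{t=1}^Td_{I_t},$$

when this limit exists.

### Analytic Results

For $\rho>0$ define

$$\pi_\rho(i)=\frac{\rho^i}{1+\rho+\dots+\rho^H},\qquad G(\rho)=\sum_{i=0}^H\pi_\rho(i)U(d_i).$$

Raising $\rho$ shifts $\pi_\rho$ toward longer delays, so $G$ is decreasing. Hence the equation

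$$\frac{\sqrt\rho}{1+\sqrt\rho}=C(G(\rho),v) \qquad (3)$$

has exactly one solution $\rho_*$. This equation makes no reference to the subject's memory. In the Appendix we prove the following theorems.

<u>Theorem M.1</u>: There are constants $K,c>0$, depending only on $U$, $C$, $v$, $f$ and the ladder, such that every averaging learner with learning rate at most $m$ satisfies, with probability one,

$$\limsup_{T\to\infty}\ \max_i\left|\frac{\#\{t\le T:I_t=i\}}T-\pi_{\rho_*}(i)\right|\le Km^c.$$

In particular, every averaging learner with a long memory has $\bar\tau=\sum_id_i\,\pi_{\rho_*}(i)$ with probability one.

<u>Theorem M.2</u>: Consider an averaging learner with a long memory under arithmetic adjustments. As $\delta\to0$ and $H\delta\to\infty$, the indifference point converges to the unique solution of $V(\tau)=v$, where

$$V(\tau)=\frac1\tau\int_0^\infty U(s)\,e^{-s/\tau}\,ds. \qquad (4)$$

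The apparent utility function $V$ has the following properties.

(i) $V(\tau)=1/(1+k\tau)$ for all $\tau>0$ if and only if $U(\tau)=e^{-k\tau}$.

(ii) For every UF, $\tau V(\tau)$ is strictly increasing. Thus $V$ is never exponential.

(iii) If $\int_0^\infty U(s)\,ds=1/k$ is finite, then $(1+k\tau)V(\tau)\to1$ as $\tau\to\infty$.

The mechanism is simple. A subject with a long memory barely responds to the current delay, so the delay performs a random walk with nearly constant drift, reflected at zero. With small steps its distribution is exponential. The subject's choices control only the mean of this distribution, and they tune it until the *average* utility equals $v$. The experiment therefore finds an exponentially distributed delay that is equivalent to the standard, while the experimenter reads its mean as an equivalent fixed delay.

### Magnitude of the bias

For an exponential discounter the answer is explicit at every step size.

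<u>Theorem M.3</u>: In the setting of Theorem M.2, let $U(\tau)=e^{-k\tau}$, fix $\delta$, and put $k_\delta=(1-e^{-k\delta})/\delta$. As $H\to\infty$, the indifference point converges to the solution $\tau$ of

$$v=\frac1{1+k_\delta\tau}+\frac\gamma2\log\left(1+\frac\delta\tau\right)\qquad\text{(Boltzmann CF)},$$

$$v=\frac{(1+\delta/\tau)^{\gamma/2}}{1+k_\delta\tau}\qquad\text{(generalized matching CF)}.$$

Making the steps smaller or the choices more nearly deterministic only brings these curves closer to a hyperbola. The table shows the small-step limit for $k=0.1$ per second.

| Utility $v$ of the standard | Equivalence point (s) | Indifference point (s) |
|---|---|---|
| 1/2 | 6.9 | 10 |
| 1/3 | 11.0 | 20 |
| 1/10 | 23.0 | 90 |

Dividing indifference points by a ratio from a control condition (Mazur, 1984) does not remove the artifact. It produces another hyperbola with a different $k$.

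### Comparison with empirical results

A common test varies the delay $s$ to a standard reward whose undiscounted utility is $a<1$. Exponential discounting predicts an indifference function with slope 1. Hyperbolic discounting predicts the line $(1/a-1)/k+s/a$, whose slope grows with the ratio of the rewards (Mazur, 1987; Mazur & Biondi, 2009). For an exponential discounter with a long memory, Theorem M.2 with $v=ae^{-ks}$ gives

$$\bar\tau=\frac{e^{ks}/a-1}k.$$

This curve has the same value and slope at $s=0$ as the hyperbolic line. Its slope always exceeds 1 and grows with the ratio of the rewards, so the test rejects exponential discounting even though it is true.

The two accounts can be separated by other data. The curve above is convex, and Theorem M.1 predicts a broad distribution of adjusting delays, with a standard deviation close to the mean when the steps are small and the ceiling is high. Our theorems also say nothing against evidence from adjusting amount experiments, which have given similar discounting in pigeons (Green, Myerson, Shah, Estle, & Holt, 2007; Mazur, 2000).

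## Staged Adjustments

### The procedure

Suppose that $\tilde\tau$ is known to lie in $(0,\tau_{\max})$. After one forced trial on each option, the experiment runs for $N$ *rounds*. A round consists of a choice trial followed by a forced trial on the option not chosen, so that each option is sampled once per round.

Rounds are grouped into stages, and the delay is constant within a stage. The *score* of a stage ending at round $T$ is the fraction of rounds $3T/4+1,\dots,T$ in which the adjusting option is chosen. All delays are clipped to $[0,\tau_{\max}]$. Take $N$ large, and put $R=4\lceil\log N\rceil$ and $\ell=\lceil\log_2R\rceil$.

*Pilot phase.* Stage $i=1,\dots,\ell+2$ ends at round $R^{i+1}$. The first $\ell$ stages bisect $[0,\tau_{\max}]$: each presents the midpoint of the current interval, and keeps the upper half if the score exceeds $1/2$ and the lower half otherwise. Let $\tau_0$ be the midpoint of the final interval. The last two stages present $\tau_0$ and $\tau_0+R^{-1/2}$, with scores $p'$ and $p''$. Set $\hat b=R^{1/2}(p'-p'')$, or $\hat b=1$ if this is not positive. The pilot ends at round $T_0=R^{\ell+3}=N^{o(1)}$.

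*Main phase.* Let $T_j=35^jT_0$, and let $J$ be the largest index with $T_J\le N/\sqrt R$. Stage $j=1,\dots,J$ presents $\tau_j$, ends at round $T_j$, and has score $p_j$. Start with $\tau_1=\tau_0$ and set

$$\tau_{j+1}=\tau_j+\frac{p_j-1/2}{\hat b}+\frac23\sum_{i=0}^{j-1}35^{\,i-j}(\tau_i-\tau_j). \qquad (5)$$

*Final phase.* Present $\tau_{J+1}$ for the remaining rounds. Let $p$ be the fraction of adjusting choices in rounds $2T_J+1,\dots,N$, and report

$$\hat\tau=\tau_{J+1}+\frac{p-1/2}{\hat b}.$$

The sum in Eq. (5) is the important feature. While stage $j$ is being scored, the subject's weight on an earlier stage $i$ lies somewhere between $0$ and $\frac43\,35^{\,i-j}$. The procedure corrects for half of this maximum, which halves the worst-case effect of memory without estimating it. As a result, the bound on the memory error falls by a factor of 6 per stage, while sampling error falls by $\sqrt{35}<6$.

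### Magnitude of the error

Write $P(\tau)=C(U(\tau),v)$ and $b=-P'(\tilde\tau)$.

<u>Theorem S.1</u>: Suppose that $U$ is twice continuously differentiable with $U'<0$ on $[0,\tau_{\max}]$. Then for every averaging learner, $\hat b\to b$ in probability and

$$\sqrt N(\hat\tau-\tilde\tau)\longrightarrow\mathcal N\left(0,\frac1{4b^2}\right)\quad\text{in distribution.}$$

For fixed $U$, $C$, $v$ and $n_0$, the convergence is uniform over all averaging learners. The variance $1/(4b^2)$ is the information bound for any design with $N$ choice trials, even if the subject is known to use the LSE.

Thus $\hat\tau\pm0.98/(\hat b\sqrt N)$ is an asymptotic 95% confidence interval for the equivalence point, whatever the subject's memory.

## Discussion

Titration bias can change the form of a measured discount function. For a large class of learners it replaces the exponential function with the very hyperbola that the procedure is usually taken to establish. Hyperbolic indifference points from an adjusting delay experiment therefore support a hyperbolic UF only together with evidence that the subject tracks the current delay. The staged procedure shows that this difficulty belongs to the design, since the true equivalence point can be estimated efficiently without such evidence.

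These results are asymptotic. In Theorems M.2 and M.3 the length of the experiment tends to infinity before the ceiling is raised, and the constants in Theorem M.1 depend on the ladder. We do not claim that any particular animal learns slowly enough to reach the limit. Likewise, the constants in the staged procedure were chosen to simplify the proof, and a laboratory version would need much shorter stages. Finally, both analyses assume that the subject averages experienced utilities and has no intrinsic preference for either option.

## Appendix

Throughout, $K$ denotes a constant that may change from line to line and does not depend on the memory weights.

### Mazur's Procedure

We begin with a deterministic statement about negative feedback through an unknown average. Its proof combines the rising sun decomposition of Riesz (1932) with an iteration over levels in the manner of Burkholder and Gundy (1970).

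<u>Proposition 1</u>: Let $\varphi$ be nonincreasing and $\kappa$-Lipschitz, with $\varphi(0)=0$. Let $0<\varepsilon<1$, let $L\ge1/\varepsilon$ be an integer, and let $y_n,z_n\in[-1,1]$. Suppose that for all large $n$:

(a) $z_n$ lies between the smallest and largest of the averages $(y_{n-r+1}+\dots+y_n)/r$, $1\le r\le n$;

(b) $|z_{n+1}-z_n|\le\varepsilon/L$;

(c) $\left|\sum_{j\in S}(y_j-\varphi(z_j))\right|\le\varepsilon n$ whenever $S\subset\{1,\dots,n\}$ is a union of at most $2n/L$ intervals.

Then $\limsup_n\frac1n\sum_{j\le n}|z_j|\le K\varepsilon^c$, where $K,c>0$ depend only on $\kappa$.

<u>Proof</u>: The hypotheses are preserved when $y$, $z$ and $\varphi(\cdot)$ are replaced by $-y$, $-z$ and $-\varphi(-\,\cdot)$. We use this symmetry twice.

Put $Y_n=y_1+\dots+y_n$ and $Y_0=0$. For $\lambda\in[0,1]$, call $r\ge0$ a *$\lambda$-record* if $Y_r-\lambda r\le Y_j-\lambda j$ for all $0\le j\le r$. Every average ending at a $\lambda$-record is at most $\lambda$. So (a) gives $z_r\le\lambda$ at all large $\lambda$-records.

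Fix a large $n$. The records divide $\{1,\dots,n\}$ into *gaps*. A closed gap $(r,r']$ joins consecutive records, and there may be one open gap $(r,n]$ after the last record. At a time $j$ that is not a record, $Y_j-\lambda j$ exceeds its value at the preceding record. Hence the sum of $y_j-\lambda$ lies in $[-2,0]$ on a closed gap and is positive on the open gap.

Let $A_\lambda$ be the union of the gaps with more than $L$ elements. There are at most $n/L\le\varepsilon n$ such gaps. Every $\lambda$-record is also a record at each higher level, so $A_\lambda$ decreases with $\lambda$. A point outside $A_\lambda$ comes at most $L$ steps after a record. By (b),

$$z_j\le\lambda+\varepsilon\quad\text{and}\quad\varphi(z_j)\ge-\kappa(\lambda+\varepsilon)\qquad(j\notin A_\lambda), \qquad (6)$$

apart from a number of initial indices that does not depend on $n$.

First take $\lambda=0$. The sum of $y_j$ over $A_0$ is at least $-2\varepsilon n$. By (c) and Eq. (6), its sum over the complement is at least $-(\kappa+1)\varepsilon n-O(1)$. Thus $Y_n\ge-(\kappa+4)\varepsilon n$ for all large $n$. By symmetry, $\max_{j\le n}|Y_j|\le(\kappa+4)\varepsilon n$ for all large $n$.

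It follows that at any level $\lambda$, the sum of $y_j-\lambda$ over the open gap is at most $2(\kappa+4)\varepsilon n$. Combining this with the bound for closed gaps gives

$$\Big|\sum_{j\in A_\lambda}y_j-\lambda|A_\lambda|\Big|\le K\varepsilon n. \qquad (7)$$

Now let $0<\lambda\le1/2$ and $S=A_\lambda\setminus A_{2\lambda}$, a union of at most $2n/L$ intervals. We bound its sum below using (c) and Eq. (6) at level $2\lambda$, and above using Eq. (7) at both levels:

$$-2\kappa\lambda\,(|A_\lambda|-|A_{2\lambda}|)-K\varepsilon n\ \le\ \sum_{j\in S}y_j\ \le\ \lambda|A_\lambda|-2\lambda|A_{2\lambda}|+K\varepsilon n.$$

Rearranging,

$$|A_{2\lambda}|\le q\,|A_\lambda|+\frac{K\varepsilon n}\lambda,\qquad q=\frac{2\kappa+1}{2\kappa+2}<1.$$

Start at $\lambda=\varepsilon^{1/2}$ and apply this inequality $i=\lfloor\frac14\log_2(1/\varepsilon)\rfloor$ times. We reach a level $\lambda\le\varepsilon^{1/4}$ with

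$$\frac{|A_\lambda|}n\le q^i+\frac{K\varepsilon^{1/2}}{1-q}\le K\varepsilon^c,\qquad c=\tfrac14\log_2(1/q)\le\tfrac14.$$

By Eq. (6), the average of $\max(z_j,0)$ over $j\le n$ is at most $\lambda+\varepsilon+K\varepsilon^c+o(1)$. Symmetry gives the same bound for $\max(-z_j,0)$. ∎

To apply this proposition, consider the chain obtained by freezing the two estimates at $x$ and $v$. With $p(x)=C(x,v)$, it steps up with probability $p(x)^2$ and down with probability $(1-p(x))^2$. Call its transition matrix $Q_x$. By detailed balance its stationary distribution is $\pi_{\rho(x)}$, where $\rho(x)=p(x)^2/(1-p(x))^2$.

Define $\Phi(x)=G(\rho(x))$ on $\Lambda=[\frac12\min(U(d_H),v),\,1]$, and extend it by constants outside $\Lambda$. Then $\Phi$ is nonincreasing and Lipschitz. By Eq. (3), it has the fixed point $x_*=G(\rho_*)$.

We use the Poisson equation, as is standard in stochastic approximation (Benveniste et al., 1990). For a function $\psi$ on the rungs, the equation

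$$g_x-Q_xg_x=\psi-\sum_i\pi_{\rho(x)}(i)\psi(i) \qquad (8)$$

has a solution that is bounded and Lipschitz in $x\in\Lambda$. Indeed, let $\Pi_x$ be the matrix with all rows equal to $\pi_{\rho(x)}$. The matrix $\mathrm{Id}-Q_x+\Pi_x$ is invertible by irreducibility and is continuously differentiable in $x$, and we apply its inverse to the right side of Eq. (8).

In the next two proofs, $u_j$ and $\hat u(j)$ refer to the adjusting option.

<u>Proposition 2</u>: Suppose that an averaging learner has learning rate at most $m>0$, and fix an integer $L\ge1$. With probability one, for all large $n$ and all unions $S\subset\{1,\dots,n\}$ of at most $2n/L$ intervals,

$$\Big|\sum_{j\in S}\big(u_j-\Phi(\hat u(j))\big)\Big|\le K(m+L^{-1/3})\,n.$$

<u>Proof</u>: Let $X_t$ be the adjusting estimate at the start of block $t$, and let $\mathcal F_t$ be the history at that moment. By Eq. (2), the weight on prior samples tends to zero at a nonrandom rate. So there is a nonrandom $t_0$ such that throughout each block $t\ge t_0$, both estimates lie in $\Lambda$, the standard estimate is within $m$ of $v$, and the adjusting estimate is within $(f+2)m$ of $X_t$. The law of $c_t$ given $\mathcal F_t$ is then within $Km$ of $\mathrm{Binomial}(2,p(X_t))$ in total variation.

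Take $\psi(i)=U(d_i)$ in Eq. (8), and put $h_x=(f+2p(x))g_x$. Block $t$ contains $f+c_t$ adjusting samples. For $t\ge t_0$ define

$$\Delta_t=(f+c_t)\big(U(d_{I_t})-\Phi(X_t)\big)-h_{X_t}(I_t)+h_{X_{t+1}}(I_{t+1}).$$

If the estimates were frozen at $X_t$ and $v$, Eq. (8) would make the conditional mean of $\Delta_t$ zero. Therefore $|\Delta_t|\le K$ and $|E(\Delta_t\mid\mathcal F_t)|\le Km$. Let $M_t=\Delta_t-E(\Delta_t\mid\mathcal F_t)$, with $M_t=0$ for $t<t_0$.

For a fixed set $S'\subset\{1,\dots,n\}$, Azuma's inequality gives

$$\Pr\Big(\Big|\sum_{t\in S'}M_t\Big|>K'nL^{-1/3}\Big)\le2\exp\big(-K'^2nL^{-2/3}/K\big).$$

The number of unions of at most $2n/L$ intervals is at most

$$\sum_{i\le4n/L}\binom{n+1}i\le\exp\big(KnL^{-2/3}\big).$$

Choose $K'$ large and apply the Borel–Cantelli lemma. With probability one, for all large $n$, we have $|\sum_{t\in S'}M_t|\le K'nL^{-1/3}$ for all such unions $S'$ simultaneously.

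Given $S$, discard the samples before block $t_0$ and those in incompletely covered blocks at the ends of its intervals. This removes at most $Kn/L+O(1)$ samples. The remaining samples fill a set $S'\subset\{1,\dots,n\}$ of blocks, which is a union of at most $2n/L$ intervals. Replacing $\Phi(\hat u(j))$ by $\Phi(X_t)$ within each block costs at most $Kmn$. The resulting sum differs from $\sum_{t\in S'}\Delta_t$ by at most $Kn/L$, because the $h$ terms telescope on each interval. The bounds on the conditional means and on $\sum M_t$ complete the proof. ∎

<u>Proof of Theorem M.1</u>: We may assume that $m$ is small. Set

$$y_n=u_n-x_*,\qquad z_n=\hat u(n)-x_*,\qquad\varphi(z)=\Phi(x_*+z)-x_*.$$

With $a_{n,0}=0$, Eq. (1) expresses $\hat u(n)$ as a convex combination of the averages of the last $r$ samples, with coefficients $r(a_{n,n-r+1}-a_{n,n-r})$. This gives condition (a) of Proposition 1.

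Take $L=\lceil m^{-3/4}\rceil$ and $\varepsilon=Km^{1/4}$ with $K$ large. Then $L\ge1/\varepsilon$, condition (b) holds, and Proposition 2 gives condition (c). The $X_t$ for $t\le T$ are values of $\hat u$ at distinct indices no larger than $n_0+(f+2)T$. So, with a new exponent $c>0$,

$$\limsup_T\frac1T\sum_{t_0\le t\le T}|X_t-x_*|\le Km^c\quad\text{with probability one.} \qquad (9)$$

Now let $g$ solve Eq. (8) with $x=x_*$ and with $\psi$ the indicator of rung $i$. For $t\ge t_0$, the bounded variable

$$\psi(I_t)-\pi_{\rho_*}(i)-g(I_t)+g(I_{t+1})$$

has conditional mean at most $K(m+|X_t-x_*|)$ in absolute value. Average over $t$. The $g$ terms telescope, and the strong law for bounded martingale differences together with Eq. (9) gives the stated bound. For a long memory, let $m\to0$ along a sequence. ∎

<u>Proof of Theorem M.2</u>: Let $Z$ be exponentially distributed with mean 1. Then $V(\tau)=E\,U(\tau Z)$ decreases continuously and strictly from 1 to 0, so $V(\tau_*)=v$ for a unique $\tau_*>0$.

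Fix $\tau>0$ and take $\rho=e^{-\delta/\tau}$. Under $\pi_\rho$ the delay is distributed as $\delta\lfloor\tau Z/\delta\rfloor$, conditioned on $\tau Z<(H+1)\delta$. Hence its mean tends to $\tau$ and $G(\rho)\to V(\tau)$. The left side of Eq. (3) minus the right side then tends to $1/2-C(V(\tau),v)$. This limit is negative for $\tau<\tau_*$ and positive for $\tau>\tau_*$.

Both this difference and the mean delay increase with $\rho$. So for any $0<\tau'<\tau_*<\tau''$ we eventually have $e^{-\delta/\tau'}<\rho_*<e^{-\delta/\tau''}$, and all limit points of $\bar\tau$ lie in $[\tau',\tau'']$. Thus $\bar\tau\to\tau_*$.

By Eq. (4), $\tau V(\tau)$ is the Laplace transform of $U$ at $1/\tau$. It equals $1/(k+1/\tau)$ when $U(s)=e^{-ks}$, and a bounded continuous function is determined by its Laplace transform. This proves (i). The integrand $U(s)e^{-s/\tau}$ increases strictly to $U(s)$ for each $s>0$, which proves (ii) and, by monotone convergence, (iii). ∎

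<u>Proof of Theorem M.3</u>: For fixed $\rho<1$ and $H\to\infty$, the mean delay tends to $\tau=\delta\rho/(1-\rho)$, and

$$G(\rho)\to\frac{1-\rho}{1-\rho e^{-k\delta}}=\frac1{1+k_\delta\tau}.$$

With this limit in place of $G$, the left side of Eq. (3) minus the right side is continuous and strictly increasing in $\rho$. It is negative near 0 and positive near 1, so it has one root in $(0,1)$. The bracketing argument above shows that $\bar\tau$ converges to the corresponding $\tau$.

Eq. (3) reads $\rho=e^{2(G-v)/\gamma}$ for the Boltzmann CF and $\rho=(G/v)^{2/\gamma}$ for the generalized matching CF. Substituting $1/\rho=1+\delta/\tau$ gives the two formulas. ∎

### Staged Adjustments

<u>Proof of Theorem S.1</u>: We allow the learner to vary with $N$, which proves the uniformity. Constants may depend on $U$, $C$, $v$, $\tau_{\max}$ and $n_0$. We write $O_p$ and $o_p$ for orders in probability.

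After the two opening trials, Eq. (2) keeps both estimates in $[U(\tau_{\max})/(n_0+1),\,1]$, where $C$ has bounded first and second derivatives. From now on we count the opening trials as prior samples. After $n$ rounds the prior samples have total weight $O(1/n)$, so the standard estimate is $v+O(1/n)$. Also, by monotonicity of the weights, rounds $1,\dots,T$ have total weight at most $T/n$.

The *sampling error* of a stage is its score minus the average conditional probability of an adjusting choice over the scored rounds. For a stage ending at $T$, it is an average of $T/4$ martingale differences with variances at most $1/4$. Its second moment is therefore at most $1/T$.

*Pilot phase.* While a pilot stage with delay $\tau$ is being scored, all samples from before that stage have total weight $O(1/R)$. The conditional choice probabilities are thus $P(\tau)+O(1/R)$. The expected sum of the absolute sampling errors is at most $\sum_{i\ge1}R^{-(i+1)/2}=O(1/R)$. So if $\zeta$ is the largest difference between a pilot score and the corresponding $P(\tau)$, then $\zeta=O_p(1/R)$.

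Since $P'$ is negative and bounded away from zero, a bisection step can keep the wrong half only if its midpoint is within $K\zeta$ of $\tilde\tau$. By induction, the left endpoint never exceeds $\tilde\tau+K\zeta$ and the right endpoint never falls below $\tilde\tau-K\zeta$. The final interval has length at most $\tau_{\max}/R$. Using Taylor's theorem for the last two stages, we obtain

$$\tau_0-\tilde\tau=O_p(R^{-1}),\qquad\hat b-b=O_p(R^{-1/2}). \qquad (10)$$

The bisection occupies $T_0/R^2$ rounds, and the remaining pilot delays are within $R^{-1/2}$ of $\tau_0$. Hence the sum of $|u-U(\tau_0)|$ over the adjusting samples of the pilot is at most $KT_0R^{-1/2}$.

*Main phase.* Call the whole pilot stage 0, and put $e_j=\tau_j-\tilde\tau$. Consider a scored choice of stage $j\ge1$, made after $n\ge3T_j/4$ rounds. For $i<j$, let $\alpha_i$ be the weight that the adjusting estimate puts on stage $i$, and let $\alpha_j=1-\sum_{i<j}\alpha_i$. Then

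$$0\le\alpha_i\le T_i/n\le\tfrac43\,35^{\,i-j}\qquad(i<j). \qquad (11)$$

Each pilot or prior sample has weight at most $2/T_j$, by Eq. (2). The adjusting estimate is therefore $\sum_{i\le j}\alpha_iU(\tau_i)+O(35^{-j}R^{-1/2})$, and the standard estimate is $v+O(35^{-j}R^{-1/2})$.

Expand $U$ about $\tilde\tau$ and $C(\cdot,v)$ about $v$, using Jensen's inequality for the quadratic term. Then average over the scored rounds. We keep the name $\alpha_i$ for the averaged weights, which still sum to 1 and satisfy Eq. (11). With $\xi_j$ the sampling error, this gives

$$p_j-\tfrac12=-b\sum_{i\le j}\alpha_ie_i+O\Big(\sum_{i\le j}\alpha_ie_i^2\Big)+O(35^{-j}R^{-1/2})+\xi_j.$$

Substitute this into Eq. (5). With $b/\hat b$ replaced by 1, the terms linear in the $e_i$ combine to

$$\sum_{i<j}\big(\tfrac23\,35^{\,i-j}-\alpha_i\big)(e_i-e_j).$$

By Eq. (11), each coefficient has absolute value at most $\frac23\,35^{\,i-j}$. Clipping cannot increase $|e_{j+1}|$. So when $\hat b\ge b/2$,

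$$|e_{j+1}|\le\frac23\sum_{i<j}35^{\,i-j}(|e_i|+|e_j|)+K\sum_{i\le j}35^{\,i-j}|e_i|\big(|\hat b-b|+|e_i|\big)+r_j, \qquad (12)$$

where $r_j=K(35^{-j}R^{-1/2}+|\xi_j|)$.

Define $\eta_0=6|e_0|$, $\eta_1=|e_0|$ and $\eta_{j+1}=\eta_j/6+r_j$ for $j\ge1$. Then $\eta_i\le6^{j-i}\eta_j$ for $i\le j$. Since $E|\xi_j|\le T_j^{-1/2}$, Eq. (10) gives

$$\omega:=|\hat b-b|+\max_j\eta_j\le|\hat b-b|+6|e_0|+\sum_jr_j=o_p(1).$$

We claim that $|e_j|\le\eta_j$ for all $j\le J+1$ whenever $\omega$ is below a suitable positive constant. This is true for $j=0,1$. If it holds up to $j$, the first term in Eq. (12) is at most

$$\frac23\,\eta_j\sum_{d\ge1}\frac{6^d+1}{35^d}=\frac23\Big(\frac6{29}+\frac1{34}\Big)\eta_j\le0.16\,\eta_j.$$

The second term is at most $\frac{35}{29}K\omega\eta_j$, which is at most $\eta_j/150$ for small $\omega$. As $0.16+1/150=1/6$, we obtain $|e_{j+1}|\le\eta_{j+1}$, proving the claim.

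Unrolling the recursion,

$$\eta_{J+1}\le K6^{-J}+K\sum_{j=1}^J6^{\,j-J}|\xi_j|.$$

The sum has expectation at most $T_J^{-1/2}\sum_{d\ge0}(\sqrt{35}/6)^d=O(T_J^{-1/2})$. Moreover,

$$6^{-J}T_J^{1/2}=(\sqrt{35}/6)^J\,T_0^{1/2}\to0,$$

because $J\sim\log_{35}N$ and $T_0=N^{o(1)}$. Hence both $\eta_{J+1}$ and $e_{J+1}$ are $O_p(T_J^{-1/2})$.

Let $B$ be 1 plus the sum of $|u-U(\tau_{J+1})|$ over the adjusting samples of rounds $1,\dots,T_J$. With probability tending to one,

$$B\le1+T_0+K\eta_{J+1}\sum_{j=1}^JT_j\,6^{\,J+1-j}\le1+T_0+KT_J\,\eta_{J+1}.$$

Thus $B=O_p(T_J^{1/2})$.

*Final phase.* After $n\ge2T_J$ rounds, each sample from before the final phase has weight at most $2/n$. The next conditional choice probability is therefore $P(\tau_{J+1})+O(B/n)$. Since $\sqrt R\le N/T_J\le35\sqrt R$, the average of these errors is

$$O\Big(\frac{B\log(N/T_J)}N\Big)=O_p\big(N^{-1/2}R^{-1/4}\log R\big)=o_p(N^{-1/2}).$$

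Let $\xi$ be the sampling error of $p$. As $e_{J+1}=O_p(R^{1/4}N^{-1/2})$, Taylor's theorem gives

$$\hat\tau-\tilde\tau=\Big(1-\frac b{\hat b}\Big)e_{J+1}+\frac\xi{\hat b}+o_p(N^{-1/2}).$$

By Eq. (10), the first term is also $o_p(N^{-1/2})$. The variable $\xi$ is an average of $N-2T_J\sim N$ bounded martingale differences whose average conditional variance tends to $1/4$ in probability. By the martingale central limit theorem (Hall & Heyde, 1980, Chapter 3), $\sqrt N\xi\to\mathcal N(0,1/4)$. This proves the limit.

*Information bound.* For a subject using the LSE, perturb the UF so that the log-odds of $P$ increase by $4b\beta$ at every delay in $[0,\tau_{\max}]$. This is possible for small $\beta$ because $\partial C/\partial y>0$; the normalization $U(0)=1$ plays no role here. The log-odds have slope $-4b$ at $\tilde\tau$, so the equivalence point becomes $\tilde\tau+\beta+o(\beta)$.

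At any delay, one choice carries Fisher information $16b^2P(1-P)\le4b^2$ about $\beta$. Any adaptive design with $N$ choices therefore carries information at most $4b^2N$, which corresponds to the variance $1/(4b^2N)$. By the van Trees inequality (Gill & Levit, 1995), no estimator has a smaller local asymptotic minimax mean squared error. ∎
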